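\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Field}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{\mathrm{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle#1,#2\rangle}

\title{Global Solution of Convex Probability-Constrained\\ Programs from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex cost under a probability constraint when the law of
the noise is available only through samples. Even when the feasible set is convex, the
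Lagrangian may have no saddle point and the sampled problem is not convex. We show that
convexity of the feasible sets is nevertheless enough. Given one feasible point, a stochastic
gradient algorithm solves every such problem with Lipschitz data globally, in any separable
Hilbert space and for any law. If the quantiles of the constraint function are convex, no
feasible point is needed, and stepping on the \emph{least violated} scenario of a batch attains
the optimal sample size up to logarithmic factors. For jointly convex constraints and
log-concave noise, a variant runs in polynomial time. Its sample size is nearly linear in the
number of decision variables, and does not depend on the dimension of the noise or on the
number of inequalities.
\end{abstract}

\begin{description}
\item[Keywords.] Probability constraints, stochastic gradient algorithm, global convergence,
sample complexity, order statistics
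\end{description}

\section{Introduction}
\subsection{Probability Constraints with an Unknown Law}
Many decisions have to be cheap on average and safe most of the time. Let $u$ be the decision,
$\xi$ the noise, and $\theta(u,\xi)$ a critical quantity which causes failure when it exceeds a
threshold $\alpha$. We consider
\begin{equation}\label{eq-pb}
\min_{u\in U}\ J(u)=\EE\, j(u,\xi)\quad\text{s.t.}\quad P(u,\alpha)\ge\pi,
\qquad\text{where } P(u,t)=\PP\big(\theta(u,\xi)\le t\big).
\end{equation}
Here $U$ is a closed convex subset of a separable Hilbert space, of diameter at most $D$, and
$\delta=1-\pi\in(0,1)$ is the accepted risk. Joint constraints are included by taking for $\theta$
a maximum. We suppose that \eqref{eq-pb} has a solution $u^\sharp$, with cost $J^\sharp$.

The functions $j$ and $\theta$ are known, but the law of $\xi$ is accessible only through
independent drawings. Some tolerance is then unavoidable. We call $u\in U$ an
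\emph{$(r,\eps)$-solution} if
\begin{equation}\label{eq-sol}
J(u)\le J^\sharp+r\qquad\text{and}\qquad P(u,\alpha+r)\ge\pi-\eps .
\end{equation}
Using the same $r$ twice is only a choice of unit for the cost. An exactly feasible decision is
obtained by solving, in this sense, the tightened problem with data $(\alpha-r,\pi+\eps)$.

\subsection{Convex Sets vs.\ Convex Functions}
Andrieu, Cohen and V\'azquez-Abad \cite{ACV} solve \eqref{eq-pb} by a stochastic Arrow-Hurwicz
algorithm, with the gradient of $P$ estimated by convolution or by finite differences. Under
smoothness and stability assumptions they obtain local convergence, with a mean square error of
order $k^{-4/5}$ after $k$ samples. They also exhibit two obstacles to a global result. In one
example the gradient of $P$ is of order $10^{-195}$ at an infeasible point, and the algorithm
stalls there. In a portfolio example, the optimal cost is not convex in $\pi$, so that a saddle
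point is not guaranteed, and $P$ can be discontinuous at the solution.

In both examples, however, the \emph{feasible sets}
\[
K(p,t)=\{u\in U:\ P(u,t)\ge p\}
\]
are convex. Only the function which describes them behaves badly. A large literature gives
conditions for the convexity of these sets \cite{Prekopa,Borell,LLS,HS}. This raises two
questions. Is that convexity enough for a stochastic gradient method to solve \eqref{eq-pb}
globally, with no other knowledge of the law? And how many samples does it take?

\subsection{About this Paper}
We answer the first question positively. We answer the second, up to logarithmic factors, when
the quantile (Value-at-Risk) functions
\[
q_p(u)=\inf\{t:\ P(u,t)\ge p\}
\]
are convex for $p$ just below $\pi$. Let $L$ be a Lipschitz constant of the data in $u$, and put
$M=LD/r$. Omitting logarithmic factors, the results are as follows.
\begin{center}\small
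\begin{tabular}{|l|l|l|l|}\hline
Structure & Samples & Features & Theorem\\\hline\hline
convex feasible sets, & $\delta M^4/\eps^2$ & any law, & \ref{th-sets}\\
one feasible point known & & any dimension & \\\hline
convex quantiles & $M^2/\eps+\delta/\eps^2$ & any law, any dimension, &
 \ref{th-lower}, \ref{th-opt}\\
 & & matching lower bound & \\\hline
$\theta$ jointly convex, & $d\,\delta^2/\eps^3$ & exact threshold $\alpha$, & \ref{th-lc}\\
$\xi$ log-concave, $u\in\RR^d$ & & polynomial time & \\\hline
\end{tabular}
\end{center}
The first two results need no density, no saddle point and no constraint qualification, and
$\theta$ itself need not be convex. In the third, when $\eps$ is a fixed fraction of $\delta$,
the sample size is $d/\delta$. This is the size used by the scenario approach, which guarantees
feasibility but not optimality.

In \S\ref{sec-analysis} we review earlier work and state our assumptions. The lower bound is
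proved in \S\ref{sec-lower}. In \S\ref{sec-est} we build the stochastic estimates, and in
\S\ref{sec-conv} we analyze the algorithms. We return to the examples of \cite{ACV} in
\S\ref{sec-ex}.

\section{Analysis of the Problem}\label{sec-analysis}
\subsection{Review of Earlier Approaches}
A first family of methods fixes a sample in advance. For $u\in\RR^d$ and $\theta$ convex in $u$,
the scenario approach \cite{CC} imposes about $d/\delta$ sampled constraints. The resulting
program is convex but can be conservative, and so can approximations by Conditional Value-at-Risk
\cite{NS}. Discarding the best fraction of the scenarios removes the conservatism \cite{LA,CG}.
The program is then nonconvex, and NP-hard for general data \cite{LAN}. Random walks give
polynomial time methods for log-concave probability functions \cite{KMT,BLNR}. The general result
of \cite{BLNR} asks for function values with accuracy of order $\eps/d$, which by Monte Carlo takes
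a number of samples quadratic in $d$.

A second family is stochastic approximation. Norkin \cite{Norkin} obtains global rates for a
mollified probability function, under joint convexity and generalized concavity assumptions.
Kannan and Luedtke \cite{KL} combine smoothing with a bisection on the cost, and reach stationary
points of the smoothed problem. Bardakci, Lagoa and Shanbhag \cite{BLS} treat a known uniform law
on a symmetric convex body. Closest to our work, Kibzun and Matveev \cite{KM} minimize a convex
quantile by finite differences of order statistics and prove almost sure convergence. The
recursions of \cite{HPZZ,HSF} use a bounded number of samples per step, and \cite{HSF} proves
rates for strongly convex quantiles and smooth positive densities. We know of no earlier
dimension-free global bound for \eqref{eq-pb} under convexity of the feasible sets or of the
quantiles alone.

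\subsection{Mathematical Approach: Assumptions and Strategy}
Throughout, $M\ge8$ and $0<\eps\le\min(\delta,\pi^2)$. The allowed probability of error is
$\beta$. The notation $\Ot$ hides factors polylogarithmic in $M$, $1/\eps$ and $1/\beta$.
Except in \S\ref{sec-lc}, we assume
\begin{description}
\item[(H0)] $j$ and $\theta$ are measurable and $L$-Lipschitz in $u$ on the whole space, and $j$ is
convex in $u$ and integrable in $\xi$.
\end{description}
Convexity of the constraint is expressed by one of the following assumptions.
\begin{description}
\item[(H1)] $K(p,t)$ is convex for $\pi-\eps\le p\le\pi$ and $\alpha\le t\le\alpha+r$, and a
feasible point $u^0$ is known.
\item[(H2)] $q_p$ is convex on $U$ for $\pi-\Delta\le p\le\pi$, where $\Delta=\sqrt{\delta\eps}$.
\end{description}
Both remain true when $r$ and $\eps$ are decreased. Note that $q_p(u)\le t$ if and only if
$P(u,t)\ge p$. Hence (H2) holds when $\theta$ is jointly convex and the law of $\xi$ is
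quasi-concave \cite{Prekopa,Borell}. It also holds in models where the decision multiplies the
noise (\S\ref{sec-ex}), which are the reason why \cite{ACV} regards joint convexity as too
restrictive.

We do not estimate the gradient of $P$. We only look for a random vector whose mean separates
the current point from the solution. For smooth problems it is known that
$\nabla q_p=\EE(\nabla\theta\mid\theta=q_p)$, see \cite{Hong} and the related formula for $P$ in
\cite[\S4.1]{ACV}. We prove a one-sided version valid for every law. It shows that the gradient at
\emph{any} scenario whose rank lies in a suitable range is separating on average. Thus there is no
bandwidth to tune, and the size of the density plays no role.

Several tools are borrowed. We switch between cost and constraint steps as in \cite{Polyak}, and
we reuse test samples through a theorem of \cite{BNSSSU}. In \S\ref{sec-lc} we use a soft version
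of the random walk cutting planes of \cite{BV}. The loss used there has two slopes, an idea taken
from the learning of noisy halfspaces \cite{DGT,CKMY}.

\section{Structural Limits on the Number of Samples}\label{sec-lower}
Two effects limit every method, whatever its computing time. The failure probability can be
spread over many rarely observed causes, and the level $\pi$ must itself be located.

\begin{theorem}\label{th-lower}
Let $\pi\ge1/2$ and $\eps\le\delta/48$. Suppose that a procedure using $N$ samples returns an
$(r,\eps)$-solution with probability at least $3/4$, for every problem in dimension at most $d$
which satisfies \emph{(H0)} with $\theta$ jointly convex and $\xi$ log-concave. Then, for an absolute
constant $c>0$,
\[
N\ge c\Big(\frac{\min(d,M^2)}{\eps}+\frac{\delta}{\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
We may take $L=1$ and $\alpha=0$. It suffices to obtain each term separately.

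\emph{First term.} Let $n=\min(d,\lfloor M^2/16\rfloor)$ and $U=[-2r,2r]^n$, whose diameter is at
most $D$. Put $j=0$ and
\[
\theta(u,\xi)=\max\Big(\xi_0,\ \max_{i\le n}(\xi_i^+-u_i),\ \max_{i\le n}(\xi_i^-+u_i)\Big).
\]
The components of $\xi$ are independent and uniform on intervals. That of $\xi_0$ is chosen so that
$\PP(\xi_0\le0)=\pi+\eps$ and $\PP(\xi_0\le r)=\pi+2\eps$. For unknown signs $\omega_i$, that of
$\xi_i^\pm$ has right endpoint $\pm2r\omega_i$ and length $\Lambda=nr/(96\eps)\ge r$. The point
$2r\omega$ is feasible.

If $\omega_iu_i\le0$, one of the two terms of index $i$ exceeds $r$ with probability at least
$r/\Lambda$. If this holds for at least $n/8$ indices, then
\[
P(u,r)\le(\pi+2\eps)e^{-12\eps}\le(\pi+2\eps)(1-6\eps)<\pi-\eps .
\]
Changing one sign moves the law of $\xi$ by at most $8r/\Lambda$ in total variation. If
$N\le n/(3072\eps)$, it moves the law of the whole sample by at most $1/4$. For uniformly random
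signs, the output $u$ then has $\PP(\omega_iu_i\le0)\ge3/8$ for every $i$. The fraction of such
indices is therefore at least $1/8$ with probability at least $(3/8-1/8)/(7/8)>1/4$, a
contradiction.

\emph{Second term.} Put $\eta=\eps/\delta$ and $\delta_1=\delta e^{2\eta}=e^{-z_0}\le2/3$. Let
$U=[0,D]$, $j=u$ and $\theta=D(\xi-z_0)/(2\eta)-u$. The density of $\xi$ on $\RR_+$ is
proportional to $e^{-z}w(z)$, where $w(z)=e^{-a(z-z_0)_+}$ and $a\in\{0,9\eta\}$. For $z\ge0$,
\[
\PP(\xi>z_0+z)=\frac{\delta_1e^{-(1+a)z}}{1+a(1-\delta_1)} .
\]
If $a=0$, the point $D$ is feasible, and \eqref{eq-sol} forces $2\eta(u+r)/D>\eta$, hence
$u>3D/8$. If $a=9\eta$, the point $0$ is feasible because $e^{2\eta}\le1+3\eta$, and \eqref{eq-sol}
forces $u\le D/8$. So the procedure distinguishes the two laws. With expectations taken under
$a=0$, their $\chi^2$ divergence is at most
\[
\EE(1-w)^2/(\EE w)^2\le18\,\delta_1(9\eta)^2=\mathrm{O}(\eps^2/\delta).
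\]
This also bounds their relative entropy, and Pinsker's inequality gives $N\ge c\delta/\eps^2$.
\end{proof}

\begin{remark}\label{rem-ball}
All these problems satisfy (H2). In the first family, every $u\in U$ with
$\|u-2r\omega\|_\infty\le r/96$ has $P(u,0)\ge(\pi+\eps)(1-\eps)\ge\pi$. The feasible set thus
contains a ball of radius $r/192$.
\end{remark}

\section{Stochastic Estimates of Separating Directions}\label{sec-est}
\subsection{General Theory}
The variable $\theta(u,\xi)$ may have atoms, as it does at a riskless portfolio, and $\theta$ may
be nonsmooth. A small random displacement of $u$ deals with both difficulties.

After restriction to the closed affine hull of $U$ and a translation, we may assume that $0\in U$
and that $U$ spans a dense subspace. Let $(z_i)_{i\ge1}$ be dense in $U\setminus\{0\}$, let the
$\tau_i$ be independent and uniform on $[0,1]$, and put $Z=\sum_i2^{-i}\tau_iz_i\in U$.

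Call a point $y$ \emph{regular} if $\theta(\cdot,\xi)$ is G\^ateaux differentiable at $y$ for almost
every $\xi$, and if $\nabla_u\theta(y,\xi)$ is a.s.\ constant on each event
$\{\theta(y,\xi)=t\}$ of positive probability.

\begin{lemma}\label{lem-reg}
For every $u$ and every $\sigma>0$, the point $u+\sigma Z$ is a.s.\ regular. In $\RR^d$, Lebesgue
almost every point is regular.
\end{lemma}

\begin{proof}
Let $f$ be a real Lipschitz function. By Aronszajn's theorem \cite[Chap.~6]{BL}, the set where $f$
is not G\^ateaux differentiable is a union of Borel sets $N_i$, where $N_i$ is Lebesgue null on
every line parallel to $z_i$. Let $N_i'$ be the set where $f$ vanishes and has a nonzero derivative
in the direction $z_i$. It meets each such line in a countable set, since its points are isolated
zeros on that line.

Conditioning on all the $\tau$'s except $\tau_i$ shows that $y=u+\sigma Z$ a.s.\ avoids
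$N_i\cup N_i'$. So, almost surely, $f$ is differentiable at $y$, and $f(y)=0$ implies
$\nabla f(y)=0$. Apply this to $\theta(\cdot,\xi)$ and to $\theta(\cdot,\xi)-\theta(\cdot,\xi')$.
By Fubini's theorem, at almost every $y$, two independent drawings with equal values a.s.\ have
equal gradients. This is regularity. In $\RR^d$, use Rademacher's theorem instead.
\end{proof}

Let $X$ take values in $\RR\cup\{+\infty\}$, with distribution function $F$ and quantiles
$Q_p=\inf\{t:F(t)\ge p\}$. Its \emph{rank} is
\[
W=F(X-)+V\big(F(X)-F(X-)\big),
\]
where $V$ is uniform on $[0,1]$ and independent of everything else. As is well known, $W$ is
uniform and $X=Q_W$ a.s. In particular $\{X\le t\}=\{W\le F(t)\}$ a.s. Ranks are used in the
analysis only.

\begin{lemma}\label{lem-key}
Let $H$ be integrable and a.s.\ constant on each finite atom of $X$. Let $X_s=X+sH_s$, where
$H_s\to H$ in $L^1$ as $s\downarrow0$. Let $0\le p_1<p_2\le\PP(X<\infty)$, and suppose that
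\begin{equation}\label{eq-key}
\PP(X_s\le Q_p)\ge p\qquad\text{for all } p\in(p_1,p_2),\ s\in(0,1/2].
\end{equation}
Then $\EE(H\mid W)\le0$ a.s.\ on $\{p_1<W<p_2\}$.
\end{lemma}

\begin{proof}
Up to null sets, $\sigma(X)\subset\sigma(W)\subset\sigma(X,V)$. Hence $\EE(H\mid W)=\EE(H\mid X)$.

Let $t$ be an atom such that $(F(t-),F(t))$ contains some $p\in(p_1,p_2)$. Then $Q_p=t$. Suppose
that the value of $H$ on $\{X=t\}$ is positive. Then $\PP(X_s\le t,\,X\ge t)\to0$, so that
$\limsup\PP(X_s\le t)\le F(t-)<p$. This contradicts \eqref{eq-key}.

Now let $I$ be the interior of the interval $\{t\in\RR:p_1<F(t)<p_2\}$. For $t\in I$,
\eqref{eq-key} with $p=F(t)$ gives $\PP(X_s>t)\le\PP(X>t)$. Let $\psi\ge0$ be continuous with
compact support in $I$, and let $\Psi(x)=\int_{-\infty}^x\psi$. Then
\[
\EE\Psi(X_s)=\int\psi(t)\,\PP(X_s>t)\,dt\le\EE\Psi(X).
\]
The function $\Psi$ is Lipschitz and $C^1$. Dividing the difference by $s$ and letting
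$s\downarrow0$ therefore gives $\EE(\psi(X)H)\le0$. Thus $\EE(H\mid X)\le0$ on $\{X\in I\}$.
Finally, on $\{p_1<W<p_2\}$, almost surely $X$ belongs to $I$ or is an atom of the above kind.
\end{proof}

\begin{proposition}\label{prop-sep}
Let $y\in U$ be regular. Put $X=\theta(y,\xi)$, $G=\nabla_u\theta(y,\xi)$ and
$\Gamma(W)=\EE(G\mid W)$. Let $x$ be feasible for \eqref{eq-pb}.
\begin{enumerate}
\item[(a)] Under \emph{(H1)}, $\scal{\Gamma(W)}{y-x}\ge0$ a.s.\ on
$\{\pi-\eps<W<\pi,\ \alpha<X\le\alpha+r\}$.
\item[(b)] Under \emph{(H2)}, $\scal{\Gamma(W)}{y-x}\ge r$ a.s.\ on
$\{\pi-\Delta<W<\pi,\ X>\alpha+r\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Up to null sets, each event has the form $\{p_1<W<p_2\}$. Let $p\in(p_1,p_2)$ and $y_s=y+s(x-y)$.

In case (a), $t=q_p(y)$ lies in $(\alpha,\alpha+r]$. The convex set $K(p,t)$ contains $x$ and $y$,
hence $y_s$. So \eqref{eq-key} holds for $X_s=\theta(y_s,\xi)$. Lemma~\ref{lem-key} applies with
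$H=\scal{G}{x-y}$, the convergence in $L^1$ being dominated.

In case (b), $q_p(y)>\alpha+r$ and $q_p(x)\le\alpha$, so that
\[
q_p(y_s)+sr\le(1-s)q_p(y)+s(\alpha+r)\le q_p(y).
\]
Apply Lemma~\ref{lem-key} with $X_s=\theta(y_s,\xi)+sr$ and $H=\scal{G}{x-y}+r$.
\end{proof}

\subsection{The Least Violated Scenario (LV)}
At a regular point, draw $B$ independent copies $(X_i,W_i,G_i)$. Write
$(X_{(n)},W_{(n)},G_{(n)})$ for the copy with the $n$-th smallest rank. Sorting the ranks sorts the
values, and tied values a.s.\ have equal gradients. So $G_{(n)}$ can be computed without knowing
the ranks. If the index $n$ is any function of $X_1,\dots,X_B$, independence gives
\begin{equation}\label{eq-cond}
\EE\big(G_{(n)}\mid W_1,\dots,W_B\big)=\Gamma(W_{(n)}).
\end{equation}
The same identity holds for any bounded function of $G$ and its conditional mean.

Fix a level $p$, a width $w$ with $0<w<p$ and $w\le1-p$, and a threshold $t$. Define
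\begin{equation}\label{eq-lv}
n_0=\lceil(p-w/2)B\rceil,\qquad n_1=\max\big(n_0,\ 1+\#\{i:X_i\le t\}\big).
\end{equation}
The \emph{LV estimate} is $G_{(n_1)}$, or $0$ if $n_1>B$. It is the gradient at the scenario which
exceeds the threshold by the smallest amount. The safeguard $n_0$ acts only when failures are so
frequent that this scenario would have too low a rank.

\begin{lemma}\label{lem-rank}
\emph{(a)} We have $p-w<W_{(n_0)}<p$, except with probability $2\exp\big(-w^2B/(16(1-p))\big)$.

\emph{(b)} Suppose that $\PP(X\le t)\le p-\eps'$, with $0<\eps'\le w^2/(1-p)$. Then, except with
probability $3e^{-\eps'B/16}$,
\[
n_1\le B,\qquad X_{(n_1)}>t,\qquad p-w<W_{(n_1)}<p .
\]
\end{lemma}

\begin{proof}
Put $\bar p=1-p$. If $W_{(n_0)}\le p-w$, at most $(\bar p+w/2)B$ ranks exceed $p-w$, whereas their
expected number is $(\bar p+w)B\le2\bar pB$. If $W_{(n_0)}\ge p$, at least $(\bar p+w/2)B$ ranks
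are at least $p$, whereas their expected number is $\bar pB$. Chernoff's bounds give probabilities
at most $e^{-w^2B/(16\bar p)}$ and $e^{-w^2B/(12\bar p)}$. This proves (a).

For (b), some rank falls in $(p-\eps',p)$, except with probability $e^{-\eps'B}$. The corresponding
value exceeds $t$. So the first value exceeding $t$ has rank below $p$. Combine this with (a).
\end{proof}

Placing a fixed order statistic within $\eps$ of the level $\pi$ takes a batch of about
$\delta/\eps^2$ samples. The LV estimate needs only about $1/\eps$, and this leads to the optimal
rate.

\section{Convergence Analysis}\label{sec-conv}
\subsection{Stochastic Algorithm}
From any $u^1\in U$, and with independent copies $Z^k$ of $Z$, we iterate
\begin{equation}\label{eq-alg}
y^k=(1-\sigma)u^k+\sigma Z^k,\qquad u^{k+1}=\Pi_U(u^k-\rho\,g^k),
\end{equation}
where $\Pi_U$ is the projection onto $U$ and $\|g^k\|\le L$. In a \emph{cost step}, $g^k$ is a
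subgradient of $j(\cdot,\xi)$ at $y^k$ for a fresh sample. In a \emph{constraint step}, $g^k$ is
computed from a fresh batch. Let $\Field^k$ contain the past, $y^k$, and all the data used to
choose the type of step $k$. In a cost step,
\begin{equation}\label{eq-cost}
\EE\big(\scal{g^k}{y^k-x}\mid\Field^k\big)\ge J(y^k)-J(x)\qquad\text{for all }x\in U.
\end{equation}

\begin{lemma}\label{lem-drift}
Let $0<m\le LD$, $\sigma=m/(2LD)$, $\rho=m/(2L^2)$ and $T=\lceil16L^2D^2/m^2\rceil$. Let $x\in U$.
If $\EE(\scal{g^k}{y^k-x}\mid\Field^k)\ge m$ on events $A_k\in\Field^k$, then
$\PP(A_1\cap\dots\cap A_T)\le1/4$.
\end{lemma}

\begin{proof}
Since $\|y^k-u^k\|\le\sigma D$, we have $\EE(\scal{g^k}{u^k-x}\mid\Field^k)\ge m/2$ on $A_k$.
Hence, on $A_k$,
\[
\EE\big(\|u^{k+1}-x\|^2\mid\Field^k\big)\le\|u^k-x\|^2-\rho m+\rho^2L^2
=\|u^k-x\|^2-\frac{m^2}{4L^2}.
\]
Multiply by the indicator of $A_1\cap\dots\cap A_k$, take expectations and sum over $k$. This gives
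$T\,\PP(A_1\cap\dots\cap A_T)\,m^2/(4L^2)\le D^2$.
\end{proof}

We also need a feasibility test. A point $y$ \emph{passes} if an estimate of $P(y,\alpha+r)$ is at
least $\pi-2\eps$. The test is \emph{correct} at $y$ if
\begin{equation}\label{eq-test}
\text{pass}\ \Rightarrow\ P(y,\alpha+r)\ge\pi-3\eps,\qquad
\text{fail}\ \Rightarrow\ P(y,\alpha+r)\le\pi-\eps .
\end{equation}
Since $\eps\le\delta$, Chernoff's bounds show that the empirical frequency over
$\mathrm{O}(\delta\eps^{-2}\log(1/b))$ samples independent of $y$ gives a correct test with
probability at least $1-b$.

The proofs below produce $(4r,3\eps)$-solutions. The theorems follow by starting from $r/4$ and
$\eps/3$.

\subsection{Convergence for Convex Feasible Sets}
Under (H1), a gradient taken far from the feasible set may carry no information. We therefore take
it at a random point of the segment joining the iterate to $u^0$. This segment has to cross the
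zone where Proposition~\ref{prop-sep}(a) applies.

\begin{theorem}\label{th-sets}
Under \emph{(H0)} and \emph{(H1)}, an algorithm of the form \eqref{eq-alg} finds an
$(r,\eps)$-solution with probability at least $1-\beta$ from $\Ot(\delta M^4/\eps^2)$ samples. The
number of projections and of function and gradient evaluations is polynomial in $M$, $1/\eps$ and
$\log(1/\beta)$.
\end{theorem}

\begin{proof}
\emph{The steps.} Test $y^k$ on fresh samples. If it passes, make a cost step. Otherwise draw
$\tau$ uniformly in $(0,1)$, draw a batch at $y(\tau)=u^0+\tau(y^k-u^0)$, and set
\[
g^k=G_{(n_0)}\,\one\{\alpha<X_{(n_0)}\le\alpha+r\},
\]
with $p=\pi$ and $w=\eps$ in \eqref{eq-lv}. By Lemma~\ref{lem-reg}, $y(\tau)$ is a.s.\ regular.
Choose $B=\mathrm{O}(\delta\eps^{-2}\log M)$ so that the exceptional probability in
Lemma~\ref{lem-rank}(a) is at most $b=1/(6M^2)$.

\emph{Progress of a constraint step.} Suppose that $P(y^k,\alpha+r)\le\pi-\eps$. Expectations are
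conditional on $\Field^k$. We have
\[
y^k-u^\sharp=\big(y(\tau)-u^\sharp\big)+\frac{1-\tau}{\tau}\big(y(\tau)-u^0\big),
\]
and both $u^\sharp$ and $u^0$ are feasible. By Proposition~\ref{prop-sep}(a) and \eqref{eq-cond},
the event $\{\pi-\eps<W_{(n_0)}<\pi\}$ makes a nonnegative contribution to
$\EE\scal{g^k}{y^k-u^\sharp}$. Hence
\begin{equation}\label{eq-one}
\EE\scal{g^k}{y^k-u^\sharp}\ge-bLD .
\end{equation}

Next, let $\chi(t)=\min\big((t-\alpha)_+,r\big)$, and write $X_{(n_0)}(y)$ for the order statistic
of a fixed batch evaluated at $y$. The function $\tau\mapsto\chi\big(X_{(n_0)}(y(\tau))\big)$ is
Lipschitz. Two Lipschitz functions of one variable have equal derivatives almost everywhere on the
set where they coincide. So its derivative is $\scal{g^k}{y^k-u^0}$ for almost every $\tau$, and
\[
\EE\scal{g^k}{y^k-u^0}=\EE\chi\big(X_{(n_0)}(y^k)\big)-\EE\chi\big(X_{(n_0)}(u^0)\big).
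\]
At $y^k$, a rank above $\pi-\eps$ gives a value above $\alpha+r$. At $u^0$, a rank below $\pi$
gives a value at most $\alpha$. Lemma~\ref{lem-rank}(a), which does not use regularity, yields
\begin{equation}\label{eq-two}
\EE\scal{g^k}{y^k-u^0}\ge r(1-2b).
\end{equation}

Let $x=(1-1/M)u^\sharp+u^0/M$, so that $J(x)\le J^\sharp+r$. From \eqref{eq-one}, \eqref{eq-two}
and $LD=Mr$,
\[
\EE\scal{g^k}{y^k-x}\ge\frac rM\,(1-2b-bM^2)\ge m,\qquad\text{where } m=\frac r{2M}.
\]

\emph{Conclusion.} Call $y^k$ \emph{good} if it passes and $J(y^k)\le J^\sharp+2r$. Let $A_k$ be the
event that the test is correct at $y^k$ and that $y^k$ is not good. On $A_k$, a cost step has
progress at least $r\ge m$ by \eqref{eq-cost}. So Lemma~\ref{lem-drift} applies, with
$T=\lceil64M^4\rceil$.

Perform $\mathrm{O}(\log(1/\beta))$ runs, and size the tests so that all of them are correct with
probability at least $1-\beta/3$. With probability at least $1-2\beta/3$, all tests are correct and
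some iterate is good. Finally estimate $J(y)-J(u^1)$ at all the passing iterates from one fresh
sample. By Hoeffding's inequality, $\Ot(M^2)$ drawings give accuracy $r$ at all of them with
probability at least $1-\beta/3$. The passing iterate with the smallest estimate is then a
$(4r,3\eps)$-solution.
\end{proof}

\begin{remark}
The feasible point cannot be dispensed with. The deterministic function
$\theta(u)=\alpha+\min(L\|u-u^\sharp\|,2r)$ has convex sublevel sets, but it is constant outside a
ball of radius $2D/M$. If $U$ is a ball of diameter $D$, locating that small ball by evaluations
takes a time exponential in the dimension.
\end{remark}

\subsection{Optimal Rate for Convex Quantiles}
With the LV estimate, a fresh test at every step would cost more than the step itself. We avoid
this by means of the following result.
\begin{quote}
\textbf{Reuse of a sample} \cite{BNSSSU}. Let $Q$ functions of $\xi$ with values in $[0,1]$ be
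submitted one after the other, each depending on the previous answers. There is a mechanism which
estimates all their expectations within $a$, with probability at least $1-\beta$, from
$\sqrt Q\,a^{-2}\,\mathrm{polylog}(Q/(a\beta))$ samples. It answers with empirical means to which
independent noise is added.
\end{quote}

\begin{theorem}\label{th-opt}
Under \emph{(H0)} and \emph{(H2)}, an algorithm of the form \eqref{eq-alg}, started anywhere in $U$,
finds an $(r,\eps)$-solution with probability at least $1-\beta$ from
\[
\Ot\Big(\frac{M^2}{\eps}+\frac{\delta}{\eps^2}\Big)
\]
samples. The number of projections and of function and gradient evaluations is polynomial in $M$,
$1/\eps$ and $\log(1/\beta)$. By Theorem~\ref{th-lower}, the sample size is optimal up to
logarithmic factors when $\pi\ge1/2$, $\eps\le\delta/48$ and the dimension is at least $M^2$.
\end{theorem}

\begin{proof}
In a constraint step, let $g^k$ be the LV estimate at $y^k$ with
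\[
p=\pi,\qquad w=\Delta,\qquad t=\alpha+r,\qquad B=\lceil16\eps^{-1}\log(12M)\rceil .
\]
Suppose that $P(y^k,\alpha+r)\le\pi-\eps$. Lemma~\ref{lem-rank}(b) applies with $\eps'=\eps$, and
its exceptional probability is at most $b=1/(4M)$. Proposition~\ref{prop-sep}(b) and
\eqref{eq-cond} give
\begin{equation}\label{eq-lvgain}
\EE\big(\scal{g^k}{y^k-u^\sharp}\mid\Field^k\big)\ge(1-b)r-bLD\ge r/2 .
\end{equation}
We use Lemma~\ref{lem-drift} with $x=u^\sharp$, $m=r/2$ and $T=\lceil64M^2\rceil$. The steps of
one run consume $\Ot(M^2/\eps)$ samples. It remains to choose the type of each step.

\emph{Case $\eps\ge1/M$.} Proceed as in the conclusion of the proof of Theorem~\ref{th-sets}, with
\eqref{eq-lvgain} for the constraint steps. Perform all the tests through the reuse mechanism, with
$a=\eps$ and $Q=\Ot(M^2)$. This ensures \eqref{eq-test} and takes
$\Ot(M/\eps^2)\le\Ot(M^2/\eps)$ samples.

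\emph{Case $\eps<1/M$.} We test the cost instead. Subtracting $j(u^1,\xi)$, assume that $|j|\le LD$
on $U$. The reuse mechanism provides estimates $\widehat J$, accurate within $r$, at $\Ot(M^2)$
adaptively chosen points. This takes $\Ot(M^3)\le\Ot(M^2/\eps)$ samples.

Fix a level $c$. Make a cost step if $\widehat J(y^k)>c+2r$. Otherwise make a constraint step and
record $y^k$ as a \emph{candidate}. When the estimates are accurate, candidates have cost at most
$c+3r$. After $\Ot(1)$ runs, test all the candidates on a single fresh sample of size
$\Ot(\delta/\eps^2)$. Say that $c$ \emph{succeeds} if some candidate passes.

Suppose that $c\ge J^\sharp$. Let $A_k$ be the event that $\widehat J(y^k)$ is accurate and that
$y^k$ is not a candidate with $P(y^k,\alpha+r)>\pi-\eps$. On $A_k$, a cost step has
$J(y^k)>J^\sharp+r$, so \eqref{eq-cost} gives progress $r$. A constraint step satisfies
\eqref{eq-lvgain}. By Lemma~\ref{lem-drift}, each run has probability at least $3/4$ of meeting
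either an inaccurate estimate or such a candidate. Such a candidate passes any correct test.

Now bisect on $c\in[-LD,LD]$, trying the upper endpoint first, until the interval has length at
most $r$. This visits $\mathrm{O}(\log M)$ levels. With suitable logarithmic factors, the following
holds with probability at least $1-\beta$: all estimates are accurate, all tests are correct, and
every visited level $c\ge J^\sharp$ succeeds. The lower endpoint then stays at most $J^\sharp$,
and the final upper endpoint is a successful level $c\le J^\sharp+r$. A passing candidate of that
level is a $(4r,3\eps)$-solution.
\end{proof}

\begin{remark}
If $J$ is known, the second variant works for every $\eps$ and the reuse mechanism is not needed.
If $\theta$ is differentiable in $u$ and no $\theta(u,\xi)$ has atoms, every point is regular and
one may take $\sigma=0$.
\end{remark}

\begin{remark}
Both theorems give almost sure convergence. Run either algorithm with $r_n,\eps_n\to0$ and
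$\beta_n=n^{-2}$. By the Borel--Cantelli lemma, the outputs eventually lie in $K(p,t)$, for each
$p<\pi$ and $t>\alpha$. These sets are closed by Fatou's lemma, and convex for $(p,t)$ close to
$(\pi,\alpha)$. So every weak cluster point is feasible. Since $J$ is weakly lower semicontinuous
and $U$ is weakly compact, every weak cluster point solves \eqref{eq-pb} and the costs tend to
$J^\sharp$.
\end{remark}

\subsection{The Case of Log-Concave Laws}\label{sec-lc}
In Pr\'ekopa's classical setting, we can keep the threshold $\alpha$ exactly and make the
dependence on $M$ logarithmic. We replace (H0)--(H2) by
\begin{description}
\item[(H3)] $U\subset\RR^d$, $\theta$ is finite and jointly convex in $(u,\xi)$, and $\xi$ is a
random vector with a log-concave law. The cost $J$ is known, convex and $L$-Lipschitz. The set $U$
contains a known ball of radius $R$. The feasible set contains a ball of radius $R$, whose location
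is unknown.
\end{description}
Let $C_\xi=\{u\in\RR^d:\theta(u,\xi)\le\alpha\}$. We count as one operation an arithmetic
operation on reals, a membership query for $U$, an evaluation of $J$ and a subgradient, or a
projection onto one set $C_\xi$ for a given Euclidean norm. The last is a convex program with a
single scenario, which may report that $C_\xi$ is empty. Here $\Ot$ also hides logarithms of $d$
and $D/R$.

The additional ingredient is a stronger form of Proposition~\ref{prop-sep}. Separation persists
when the scenarios that deteriorate in the direction of $x$ receive a larger weight than those that
improve. Put
\[
\kappa=\frac{\eps}{16\delta},\qquad
\varphi(z)=\max\big(z,(1+\kappa)z\big)=\Big(1+\frac\kappa2\Big)z+\frac\kappa2|z| .
\]

\begin{lemma}\label{lem-two}
Assume \emph{(H3)} and $\pi\ge7/8$. Fix any Euclidean norm. Let $X=\dist(y,C_\xi)$, and let $G$ be its
gradient in $y$, with $G=0$ if $X\in\{0,+\infty\}$. For almost every $y$ and every feasible $x$,
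\[
\EE\big(\varphi(\scal{G}{x-y})\mid W\big)\le0\quad\text{a.s.\ on }\{1-3\delta<W<\pi-\eps/2\}.
\]
\end{lemma}

\begin{proof}
Put $v=x-y$ and $H=\varphi(\scal{G}{v})$. Lemma~\ref{lem-reg}, applied to the distances to the
nonempty sets $C_\xi$, shows that for almost every $y$ the vector $G$ is constant on the finite
atoms of $X$. Also $\PP(X<\infty)\ge\pi$. Let $1-3\delta<p<\pi-\eps/2$, let $t=Q_p$, and define
\[
f(a_1,a_2)=\PP\big(\dist(y+a_1v,C_\xi)\le t\ \text{ and }\ \dist(y+a_2v,C_\xi)\le t\big).
\]
The event describes a convex set in $(a_1,a_2,\xi)$. Hence $f$ is log-concave \cite{Prekopa}. We
have $f(0,0)\ge p$, $f(1,1)\ge\pi$ and $f(1,0)\ge\pi+p-1\ge1-4\delta\ge e^{-8\delta}$. Therefore
\[
f\Big(1,\frac1{1+\kappa}\Big)\ge f(1,1)^{1/(1+\kappa)}f(1,0)^{\kappa/(1+\kappa)}
\ge\pi e^{-8\delta\kappa}\ge\pi-\frac\eps2>p .
\]
Interpolating with $(0,0)$ gives $f((1+\kappa)s,s)\ge p$ for $0<s\le1/2$. On the corresponding
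event, convexity of the distance gives both $X+(1+\kappa)s\scal{G}{v}\le t$ and
$X+s\scal{G}{v}\le t$. That is, $X+sH\le t$. Lemma~\ref{lem-key} concludes.
\end{proof}

\begin{theorem}\label{th-lc}
Assume \emph{(H3)} and $\pi\ge7/8$. There is an algorithm which uses $\Ot(d\,\delta^2/\eps^3)$
samples and, with probability at least $1-\beta$, returns $u\in U$ with
\[
J(u)\le J^\sharp+r,\qquad P(u,\alpha)\ge\pi-\eps .
\]
Its number of operations is polynomial in $d$, $1/\eps$, $\log M$, $\log(D/R)$ and $\log(1/\beta)$.
\end{theorem}

We use the following facts on log-concave laws.
\begin{description}
\item[(F1)] \cite[\S5]{LV07} Marginals are log-concave. If $Y\in\RR^d$ is log-concave and centered,
with identity covariance, then $\PP(\|Y\|>t\sqrt d)\le e^{1-t}$. If $d=1$, its density is at most $1$.
\item[(F2)] \cite{LV06} Let $f$ be convex and $L'$-Lipschitz. The density proportional to $e^{-f}$
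on $U$ can be sampled within total variation $a$ with a number of operations and evaluations of $f$
polynomial in $d$, $\log(2+L'D)$, $\log(D/R)$ and $\log(1/a)$.
\end{description}

\begin{proof}
Below, $c_0>0$ and $C_0,C_1\ge1$ are absolute constants.

\emph{One run.} Fix a cost level $c$. We maintain a log-concave law $\mu_k$ on $U$, starting with
the uniform law $\mu_1$. Suppose for now that it can be sampled exactly. This uses no sample of
$\xi$. Let $\Sigma_k$ be an empirical covariance of $\mu_k$, and let $y^k\in U$ be an empirical mean
computed from other points. Put $\|z\|_k^2=z^\top\Sigma_k^{-1}z$. Step $k$ is \emph{accurate} if
\[
\tfrac14\Sigma_k\preceq\mathrm{Cov}(\mu_k)\preceq4\Sigma_k,\qquad
\|y^k-\mathrm{mean}(\mu_k)\|_k\le\kappa/100 .
\]
By (F1) and Bernstein's inequality after truncation, polynomially many points make all the steps
accurate with probability at least $1-\beta/4$. Given the past and $\Sigma_k$, the point $y^k$ has
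a density. So Lemma~\ref{lem-two} a.s.\ applies at $y^k$.

If $J(y^k)>c+r$, let $g^k$ be a subgradient of $J$ at $y^k$, scaled so that
$(g^k)^\top\Sigma_kg^k=1$ unless it is zero. Otherwise record $y^k$ as a candidate, and let $g^k$
be the LV estimate for $X=\dist(y^k,C_\xi)$ in the norm $\|\cdot\|_k$, with
\[
p=\pi-\eps/2,\qquad w=\delta,\qquad t=0 .
\]
A nonzero gradient of this distance also satisfies $(g^k)^\top\Sigma_kg^k=1$. In both cases, set
\[
\ell_k(x)=h\,\varphi(\scal{g^k}{x-y^k}),\qquad \mu_{k+1}\propto e^{-\ell_k}\mu_k ,
\]
with $h$ chosen below. Since $\ell_k$ is convex, $\mu_{k+1}$ is log-concave.

\emph{Each step removes mass.} Suppose that step $k$ is accurate and that $g^k\ne0$. Under $\mu_k$,
the variable $Y=\scal{g^k}{x-y^k}$ has standard deviation in $[1/2,2]$, and $|\EE Y|\le\kappa/100$.
By (F1) its density is at most $2$. So $\EE|Y|\ge1/8$ and $\EE\varphi(Y)\ge\kappa/20$. Also by
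(F1), $\EE\big(\varphi(Y)^2e^{|\varphi(Y)|/10}\big)\le C_0$. Take $h=\kappa/(40C_0)$. From
$e^{-z}\le1-z+z^2e^{|z|}$ we get
\begin{equation}\label{eq-mass}
\log\int e^{-\ell_k}d\mu_k\le-h\kappa/20+C_0h^2=-c_0\kappa^2 .
\end{equation}

\emph{The potential.} Let $S$ be the image of the feasible ball under the homothety with center
$u^\sharp$ and ratio $1/M$. The points of $S$ are feasible and have cost at most $J^\sharp+r$. Let
$\nu$ be uniform on $S$, and let $\Phi_k=\int\log(d\nu/d\mu_k)\,d\nu\ge0$. Then
$\Phi_1\le\bar\Phi$, where $\bar\Phi=d\log(MD/R)\ge1$, and
\begin{equation}\label{eq-kl}
\Phi_{k+1}-\Phi_k=\int\ell_k\,d\nu+\log\int e^{-\ell_k}d\mu_k .
\end{equation}
Apply the entropy inequality $\int f\,d\nu\le\Phi_k+\log\int e^fd\mu_k$ to
$f(x)=\|x-y^k\|_k/(4\sqrt d)$. At an accurate step, the last integral is bounded by an absolute
constant, by (F1). Since $|\ell_k(x)|\le\|x-y^k\|_k$, we obtain
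\begin{equation}\label{eq-crude}
\int|\ell_k|\,d\nu\le C_1\sqrt d\,(1+\Phi_k).
\end{equation}

\emph{Drift.} Choose
\[
T=\Big\lceil\frac{24\,\bar\Phi}{c_0\kappa^2}\Big\rceil,\qquad b=\frac1{4C_1\sqrt d\,T},\qquad
B=\Big\lceil\frac{32}\eps\log\frac3b\Big\rceil .
\]
Suppose that $c\ge J^\sharp$. Let $A_k$ be the event that step $k$ is accurate and that $y^k$ is
not a candidate with $P(y^k,\alpha)>\pi-\eps$. We work on $A_k$.

In a cost step, $J(x)<J(y^k)$ on $S$. So $g^k\ne0$ and $\ell_k\le0$ on $S$.

In a constraint step, Lemma~\ref{lem-rank}(b) applies with $\eps'=\eps/2$. Its conclusion holds on
an event $E$ which depends on the ranks only and has probability at least $1-b$. On $E$ the
selected distance is positive and finite, so $g^k\ne0$, and the selected rank lies in the range of
Lemma~\ref{lem-two}. Hence $\EE(\ell_k(x)\one_E\mid\Field^k)\le0$ for every $x\in S$. Outside $E$
we use \eqref{eq-crude}, and the last term of \eqref{eq-kl} is still nonpositive.

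In both cases, \eqref{eq-mass} and \eqref{eq-kl} give
\[
\EE(\Phi_{k+1}\mid\Field^k)\le\Phi_k-(1-b)c_0\kappa^2+bC_1\sqrt d\,(1+\Phi_k)
\le\Big(1+\frac1T\Big)\Phi_k-\frac{c_0\kappa^2}2 .
\]
Multiply by $(1+1/T)^{-k}$ and by the indicator of $A_1\cap\dots\cap A_k$, take expectations and
sum. This yields
\[
\PP(A_1\cap\dots\cap A_T)\le\frac{2e\,\bar\Phi}{c_0\kappa^2T}<\frac14 .
\]

Repetition, testing of the candidates (now at the threshold $\alpha$) and bisection on $c$ proceed
as in the second case of Theorem~\ref{th-opt}. They give a point with $J\le J^\sharp+2r$ and
$P(\cdot,\alpha)\ge\pi-3\eps$, and we rescale $r$ and $\eps$. Each run uses
$TB=\Ot(d\,\delta^2/\eps^3)$ samples, which dominates the cost of the tests.

\emph{Running time.} Let $s_k$ be the smallest standard deviation of $\mu_k$ along a unit
direction. The number $\log(D/s_1)$ is polynomially bounded, because $\mu_1$ gives mass at least
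$(R/D)^d$ to a ball of radius $R$. At an accurate step, (F1) bounds the norm of
$d\mu_{k+1}/d\mu_k$ in $L^2(\mu_k)$ by an absolute constant. Some slab of width $4s_{k+1}$ has
$\mu_{k+1}$-mass at least $3/4$, by Chebyshev's inequality. Its $\mu_k$-mass is at most
$4s_{k+1}/s_k$, by (F1). The Cauchy--Schwarz inequality then bounds $s_{k+1}/s_k$ from below by an
absolute constant.

Since $\|g^k\|\le2/s_k$, the Lipschitz constant $L'$ of $\ell_1+\dots+\ell_k$ has $\log(2+L'D)$
polynomially bounded, as long as the steps are accurate. We stop the algorithm if this bound is
exceeded. Thus (F2) applies. Choose $a$ so that the total sampling error is at most $\beta/4$. The
implemented algorithm can then be coupled to agree with the exact one, except with that
probability.
\end{proof}

\begin{remark}
For $\eps=\eta\delta$ with $\eta\le1/48$ fixed, Theorem~\ref{th-lc} uses $\Ot(d/\delta)$ samples.
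By Theorem~\ref{th-lower} and Remark~\ref{rem-ball}, this is optimal up to logarithmic factors
when $M^2\ge d$. Neither the dimension of $\xi$ nor the number of inequalities defining $\theta$
appears in the bound.
\end{remark}

\section{Application to Two Examples}\label{sec-ex}
The first example of \cite{ACV} minimizes $(u-1)^2/2$ subject to $\PP(u\le\xi)\ge0.7$, where $\xi$
is normal with mean $-2$ and standard deviation $0.1$. Here $\theta=u-\xi$, and $q_p(u)-u$ is
constant. Theorem~\ref{th-opt} therefore applies on any bounded interval containing the solution,
from any starting point. At $u=1$, where the gradient of $P$ is of order $10^{-195}$, the LV
estimate equals $1$ as soon as the batch contains a violated scenario.

The second example is a portfolio with a riskless share $u$ and a risky share $v$. The admissible
set is $\{u,v\ge0,\ u+v\le1\}$, the cost is convex, the return $\xi$ is bounded, and
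\[
\theta(u,v,\xi)=1.15-1.2\,u-(1+\xi)v,\qquad\alpha=0 .
\]
If $F$ is the distribution function of $\xi$, then on the admissible set
\[
q_p(u,v)=1.15-1.2\,u-\big(1+F^{-1}(1-p)\big)v ,
\]
which is affine. The analysis of \cite{ACV} is restricted to $\pi<0.57$ in order to have a saddle
point. Theorem~\ref{th-opt} covers every $\pi\in(0,1)$. This includes the levels at which the
solution is riskless and $P$ is discontinuous there.

With several risky assets, the quantiles are no longer affine. Suppose that the vector of returns
is bounded, log-concave and symmetric about some point. Then $q_p$ is convex for $p\ge1/2$
\cite{LLS}. Theorem~\ref{th-opt} applies as soon as $\pi-\Delta\ge1/2$, although $\theta$ is not
jointly convex and neither the law nor its center is known.

\section{Conclusions}
Vanishing gradients and missing saddle points do not prevent the global solution of a
probability-constrained program by stochastic gradients. It is enough that the feasible sets be
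convex and that one feasible point be known. When the quantiles are convex, the dimension-free
sample size is $M^2/\eps+\delta/\eps^2$ up to logarithmic factors. For jointly convex constraints
and log-concave noise, a nearly optimal decision can be computed in polynomial time with a sample
size nearly linear in $d$.

Two exponents are not shown to be optimal: that of $M$ in Theorem~\ref{th-sets}, and that of $\eps$
in Theorem~\ref{th-lc}. The constants were chosen to shorten the proofs, and we have not studied
the numerical behavior of the algorithms.

\end{document}
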